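# The Shape of the Uncertainty Set Changes the Statistical Rate of Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based Robust Optimization (RO) surrounds each observation with a small uncertainty set. Its distributional interpretation treats that set as the kernel of a density estimator, which suggests that its shape affects only constants. We show that the shape affects the rate. We apply RO to maximum likelihood over all densities on $\mathbb R^m$, and measure the uniform error at Lipschitz densities whose level sets have bounded curvature. For $m=2,3,4$, Euclidean balls attain the minimax rate $(\log n/n)^{2/(m+5)}$. Cubes, and all other sets with a vertex, have error at least $n^{-(m+1)/(6m)}(\log n)^{-1/8}$ at every radius, which is polynomially worse. For $m\ge5$, no shape beats $n^{-1/m}$, and balls attain this up to logarithms.

*Key words:* robust optimization, uncertainty set, density estimation, minimax rate, random minimal surface

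## 1. Introduction

Given i.i.d. samples $\mathbf x_1,\dots,\mathbf x_n$ from a density $h$ on $\mathbb R^m$, sample-based Robust Optimization (RO) solves

$$\max_v\ \frac1n\sum_{i=1}^n\inf_{\mathbf x\in\mathcal Z_i}f(v,\mathbf x),\qquad \mathcal Z_i=\mathbf x_i+\epsilon K,\tag{1}$$

for a convex body $K$ and a radius $\epsilon$. Xu, Caramanis and Mannor [16] proved that this objective is the worst expected utility over

$$\mathcal P_n=\Big\{\mu:\ \mu\Big(\bigcup_{i\in S}\mathcal Z_i\Big)\ge \#S/n\ \text{ for all }S\subseteq[1:n]\Big\}.$$

They deduced consistency from the fact that $\mathcal P_n$ contains a kernel density estimator (KDE), whose kernel is uniform on $\epsilon K$. They take $K$ to be a cube, and note that other shapes also give consistency.

For the KDE, changing a symmetric $K$ changes only constants. We ask whether this is also true of RO. To make the comparison direct, we let RO estimate the density: $v$ ranges over all densities and $f(v,\mathbf x)=\log v(\mathbf x)$. This utility is not equicontinuous, and all regularization must come from the uncertainty sets. The solution $\hat h$ belongs to $\mathcal P_n$. Its level sets $\{\hat h>t\}$ solve a second instance of (1), that of choosing a service region when each unit of volume costs $t$.

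The answer is no. The table gives the exponent $\beta$ in the worst-case error $n^{-\beta+o(1)}$ at the best radius, over the class defined in Section 2. The first row is the standard bias–variance calculation for Lipschitz densities. The other two are proved below.

| | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| KDE, any $K$ | $1/4$ | $1/5$ | $1/6$ | $1/(m+2)$ |
| RO, $K$ with a vertex | $1/4$ | $\le 2/9$ | $\le 5/24$ | $\le1/m$ |
| RO, $K$ a ball | $2/7$ | $1/4$ | $2/9$ | $1/m$ |

Informally, a robust region pays for a boundary layer whose thickness is the support function of $\epsilon K$. For a ball this is a charge on area, which stops the boundary from following the noise. At a vertex the support function is linear, so a larger radius translates the boundary without stiffening it.

**Relationship to earlier work.** Bertsimas, Shtern and Sturt [2] study sample-based RO for general norms, and Bertsimas and Nohadani [1] study parametric robust likelihood. Bungert, García Trillos and Murray [3] identify robustness with a nonlocal perimeter penalty. Morris, Murray and Stinson [11] quantify the resulting geometric error for a known distribution. The finite-sample guarantees reviewed in [2] rest on the matching bounds of Leighton and Shor [10], Shor and Yukich [13], and García Trillos and Slepčev [8]. Those bounds do not distinguish shapes, and here they yield the exponent $1/(2m)$ (Proposition 2.1).

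The exponent $2/(m+5)$ is familiar from level-set estimation over restricted families of sets (Polonik [12], Tsybakov [14]). Our rolling-ball condition follows Walther [15]. With cubes, the problem locally resembles multivariate isotonic regression (Han et al. [9]). We know of no earlier result in which the shape of the uncertainty set changes the rate in $n$.

The upper bound borrows an idea of Dembin, Elboim, Hadas and Peled [5] and Dembin, Elboim and Peled [6]: deform a minimal surface together with its random environment, then use concentration at each scale. Their surfaces are lattice graphs with quadratic energy, for which an exact shift identity holds. No such identity is available here, and we replace it by a volume-preserving bending. For a related planar problem, see Cheng, Otto and Palmieri [4].

Section 2 constructs $\hat h$ and gives bounds valid for every shape. Section 3 treats sets with a vertex, and Section 4 treats balls.

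**Notation:** Throughout, $m\ge2$ and $n$ is large. We write $\mathcal B(\mathbf x,r)$ for the closed Euclidean ball, and $|\cdot|$ for Euclidean norm or volume. The set $K$ is compact and convex, with $\mathcal B(0,1)\subseteq K\subseteq\mathcal B(0,\Lambda)$. Put $Q=[-2,2]^m$ and $U=\mathcal B(0,1)$. Unless stated otherwise, positive constants $c,C$ depend only on $m$, $K$ and the parameter $M$ below.

## 2. The density selected by robust optimization

The following construction is Fujishige's lexicographically optimal base [7], specialized to $\mathcal P_n$.

**Theorem 2.1** *There is a density $\hat h\in\mathcal P_n$ with the following properties.*

*(i) It maximizes $\frac1n\sum_i\inf_{\mathcal Z_i}\log v$ over all densities $v$, uniquely up to null sets.*

*(ii) Given the sample, there is a random pair $(P,Y)$ such that $P$ is uniform on the sample, $Y$ has density $\hat h$, $Y\in P+\epsilon K$, and $\hat h(Y)=\min_{P+\epsilon K}\hat h$.*

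*(iii) For $t>0$, the set $\{\hat h>t\}$ is a union of sets $\mathcal Z_i$. It is the smallest compact minimizer of*
$$\mathcal E(A)=nt|A|-\#\{i:\mathcal Z_i\subseteq A\}.$$

*(iv) If the price $nt$ is held fixed, adding sample points can only enlarge this minimizer.*

**Proof.** Write $\mathcal Z_S=\bigcup_{i\in S}\mathcal Z_i$ and $S_0=\emptyset$. While $S_{j-1}\ne[1:n]$, let $S_j$ be a set of largest cardinality attaining

$$t_j=\max_{S\supsetneq S_{j-1}}\frac{\#(S\setminus S_{j-1})}{n\,|\mathcal Z_S\setminus\mathcal Z_{S_{j-1}}|}.$$

Maximality at the preceding step shows that the denominators are positive and that $t_1>t_2>\cdots$. Let $\hat h=t_j$ on $\mathcal Z_{S_j}\setminus\mathcal Z_{S_{j-1}}$, and $\hat h=0$ elsewhere. This is a density bounded by $1/|\epsilon K|$.

For any $S$, put $T_j=S\cap(S_j\setminus S_{j-1})$. Then $\#T_j/n\le t_j|\mathcal Z_{T_j}\setminus\mathcal Z_{S_{j-1}}|$, and summing over $j$ gives $\hat h\in\mathcal P_n$. The fractional Hall theorem, applied to the finitely many cells cut out by the $\mathcal Z_i$, gives a coupling with $Y\in P+\epsilon K$.

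For $i\in S_j\setminus S_{j-1}$ we have $\min_{\mathcal Z_i}\hat h=t_j$. Hence $\frac1n\sum_i\min_{\mathcal Z_i}\log\hat h=\mathbb E\log\hat h(Y)$, which forces the equality in (ii). The objective of any density $v$ is at most $\mathbb E\log v(Y)$, so Gibbs' inequality gives (i).

Since $\hat h\in\mathcal P_n$,
$$\mathcal E(A)\ge n\int_A(t-\hat h)\ge-n\int(\hat h-t)_+,$$
with equality for $A=\{\hat h>t\}$. Every minimizer contains almost all of this set, and hence all of it by closedness. This proves (iii).

Finally, let $\mathcal E'$ and $A'$ correspond to a larger sample. Then $\mathcal E(A\cap A')+\mathcal E'(A\cup A')\le\mathcal E(A)+\mathcal E'(A')$. Thus $A\cap A'$ minimizes $\mathcal E$, and $A\subseteq A'$. □

Fix $M$, sufficiently large in terms of $m$. Let $\mathcal H$ be the class of densities $h$ such that:

- **(H1)** On $Q$, $h$ is $M$-Lipschitz and at least $1/M$.
- **(H2)** Each $\mathbf x\in U$ lies in a closed ball of radius $1/M$ on which $h\ge h(\mathbf x)$, and in one on which $h\le h(\mathbf x)$.

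For suitable $M$, this covers any positive $C^2$ density with no critical point in $U$. It also allows kinks along level sets. Define

$$\mathcal R_n(K,\epsilon)=\sup_{h\in\mathcal H}\ \mathbb E\sup_U|\hat h-h|,$$

and let $\mathcal R_n^*$ be the infimum of this worst-case risk over all estimators.

Set $e_n=C(\log n)^{3/4}n^{-1/2}$ if $m=2$, and $e_n=C(\log n/n)^{1/m}$ if $m\ge3$, with $C$ large.

**Lemma 2.1** *Assume (H1). With probability $1-O(n^{-2})$, the pair $(P,Y)$ extends to a triple $(P,Y,X)$ such that $|X-P|\le e_n$ and the law of $X$ on $Q$ has a density between $(1-e_n)h$ and $(1+e_n)h$.*

**Proof.** For $N$ uniform points in a cube, with probability $1-O(N^{-2})$ the empirical and uniform laws have a coupling with displacement $O(e_N)$ [8, Theorem 1.1]. Under (H1), the Knothe–Rosenblatt map from the uniform law to the normalized restriction of $h$ to $Q$ is $C$-Lipschitz. So the same bound holds for the $N$ sample points in $Q$. Hoeffding's inequality gives $N/n=\int_Qh+O(\sqrt{\log n/n})$ with the required probability. When $P\notin Q$, put $X=P$. □

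**Proposition 2.1** *Assume (H1) and $\epsilon\ge2e_n$. On the event of Lemma 2.1, every ball $B=\mathcal B(\mathbf x,r)\subseteq Q$ with $r\ge C\epsilon$ satisfies*
$$(1-C\epsilon/r)\min_Bh\le\hat h(\mathbf x)\le(1+C\epsilon/r)\max_Bh.$$
*In particular, $\sup_U|\hat h-h|\le C\sqrt\epsilon$ for small $\epsilon$, and $\mathcal R_n(K,2e_n)\le C\sqrt{e_n}$.*

**Proof.** Put $t=\hat h(\mathbf x)$, $B_j=\mathcal B(\mathbf x,j(\Lambda+1)\epsilon)$ and $J=\lfloor r/((\Lambda+1)\epsilon)\rfloor$.

For the lower bound, let $E_j=B_j\cap\{\hat h\le t\}$ and $g_j=|E_j|^{1/m}$. If $X\in E_j+\mathcal B(0,\epsilon/2)$, then $P+\epsilon K$ meets $E_j$, and so $Y\in E_{j+1}$. Comparing probabilities and using the Brunn–Minkowski inequality gives
$$g_{j+1}\ge\vartheta(g_j+c\epsilon)\quad(j<J),\qquad \vartheta^m=(1-e_n)\min_Bh/t.$$

For the upper bound, use instead $E_j=B_j\cap\{\hat h\ge t\}$, which has positive volume for $j\ge1$. If $Y\in E_j$, then $\mathcal B(X,\epsilon/2)\subseteq E_{j+1}$. In the same way,
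$$g_{j+1}\ge\vartheta g_j+c\epsilon\quad(1\le j<J),\qquad \vartheta^m=t/\big((1+e_n)\max_Bh\big).$$

In either case $\vartheta>1$ implies $c\epsilon J\vartheta^{J/3}\le g_J\le C\epsilon J$, so $\vartheta\le1+C/J$. For the last assertions, take $r=\sqrt\epsilon$, and use $\hat h\le Cn$ off the event. □

Our lower bounds use one family of examples. Put $a_0=4^{-m}/(30m)$. A *profile* is a function $q$ with $5ma_0\le q\le15ma_0$ on $Q$. We identify it with the density that equals $q$ on $Q$ and spreads the remaining mass uniformly on a fixed cube at distance at least $1$ from $Q$. Any two profiles satisfy

$$\mathrm{KL}(q,q')\le\chi^2(q,q')\le C\int_Q(q-q')^2.\tag{2}$$

We sample from all profiles at once. Draw $n$ uniform points of $Q\times[0,4^{-m}]$, keep the projections of those under the graph of $q$, and replace the others by uniform points of the remote cube. Write $\hat h_q$ for the resulting estimator. If $2\Lambda\epsilon<1$, the remote points do not interact with the others in $\mathcal E$. Theorem 2.1(iv) then gives

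$$q\le q'\quad\Longrightarrow\quad\hat h_q\le\hat h_{q'}\ \text{ on }Q.\tag{3}$$

**Proposition 2.2** *We have $\mathcal R_n^*\ge c(\log n/n)^{2/(m+5)}$. Moreover, for every $\epsilon>0$,*
$$\min(\epsilon,1)\le C\big(\mathcal R_n(K,\epsilon)+n^{-1/2}\big),\tag{4}$$
*and $\mathcal R_n(K,\epsilon)\ge cn^{-1/m}$ if $m\ge3$.*

**Proof.** The first bound uses the usual construction (cf. [14]). Write points as $(x,z)\in\mathbb R^{m-1}\times\mathbb R$. Fix a nonzero, smooth, compactly supported $\varphi$ with $|\partial_z\varphi|\le1/2$, and let
$$q_j=a_0\Big(10m+z+w\,\varphi\big((x-y_j)/\sqrt w,\ z/w\big)\Big).$$
We can place $cw^{-(m-1)/2}$ such bumps disjointly in $U$. The level sets are graphs $z=w\,g((x-y_j)/\sqrt w)$, where $g$ has bounded first and second derivatives. Hence $q_j\in\mathcal H$. The $q_j$ are $cw$-separated, and by (2) their $n$-sample divergences are at most $Cnw^{(m+5)/2}$. Fano's inequality applies with $w=c(\log n/n)^{2/(m+5)}$.

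For (4), take $q=a_0(10m-\max(|\mathbf x|,1/2))\in\mathcal H$. Let $\mu$ be its law, $\mu_n$ the empirical law, and $t$ the value of $q$ at radius $3/4$. Suppose $\eta=\sup_U|\hat h-q|/a_0<1/10$. Then $\hat h>t$ where $|\mathbf x|<3/4-\eta$, and $\hat h\le t$ where $3/4+\eta\le|\mathbf x|\le1$.

If $|Y|<3/4-\eta$, the connected set $P+\epsilon K$ lies in $\{\hat h>t\}$, so $|P|\le3/4+\eta-\epsilon$. Comparing probabilities gives
$$c\min(\epsilon,1)\le C\eta+\sup_r|(\mu_n-\mu)(\mathcal B(0,r))|.$$
This is trivial when $\eta\ge1/10$. The supremum has mean $O(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality, and (4) follows.

Finally, if $n|\epsilon K|<|U|$, then $\hat h$ vanishes somewhere in $U$. Otherwise $\epsilon\ge cn^{-1/m}$, and (4) applies. □

## 3. Suboptimality of uncertainty sets with a vertex

Call $\mathbf v\in K$ a *vertex* if there are a unit vector $\nu$ and $\alpha\in(0,1/2]$ such that

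$$\nu\cdot(\mathbf v-\mathbf y)\ge2\alpha|\mathbf v-\mathbf y|\qquad\text{for all }\mathbf y\in K.\tag{5}$$

Every polytope has one.

**Theorem 3.1** *Let $m\in\{2,3,4\}$, and let $K$ have a vertex. Then*
$$\inf_{\epsilon>0}\mathcal R_n(K,\epsilon)\ \ge\ c\,\big(ne_n^{(m-1)/2}\big)^{-1/3}\ \ge\ c\,n^{-(m+1)/(6m)}(\log n)^{-1/8}.$$

**Proof.** We show that accuracy at affine profiles forces accuracy at a sharply curved profile. The estimator could then distinguish two laws that are too close to be distinguished.

Put $w=c_*(ne_n^{(m-1)/2})^{-1/3}$, and suppose that $\mathcal R_n(K,\epsilon)\le w$. The constants below do not depend on $c_*$. By (4), $\epsilon\le Cw$. Set $R=e_n/w$. Since $2\le m\le4$, we have $R\le n^{-c}$ and $w/R\to0$. Define on $\mathbb R^m$
$$q(\mathbf x)=a_0\Big(10m-\nu\cdot\mathbf x-\alpha\sqrt{R^2+|\mathbf x|^2}\Big),\qquad F=\hat h_q-q.$$
The profile $q$ is concave and satisfies (H1).

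*Step 1: the positive part of $F$.* The tangent affine function of $q$ at any $\mathbf x\in U$ is a profile in $\mathcal H$ that dominates $q$. By (3),
$$\mathbb EF(\mathbf x)_+\le w\qquad(\mathbf x\in U).\tag{6}$$

*Step 2: the mean of $F$.* Let $\chi=e^{-|\mathbf x|/R}\mathbf 1_U$. We claim that on the event of Lemma 2.1,
$$\int\chi\,(F+C_1w)\ge-e^{-1/(2R)}.\tag{7}$$

Suppose first that $\epsilon\ge2e_n$, and let $X'=X+(\epsilon-e_n)\mathbf v$. By convexity $X'\in P+\epsilon K$, so $\hat h_q(X')\ge\hat h_q(Y)$. Writing $Y=P+\epsilon\mathbf y$, we have $X'-Y=\epsilon(\mathbf v-\mathbf y)+O(e_n)$. The mean value theorem gives $q(Y)-q(X')=a_0\nu'\cdot(X'-Y)$ for some $\nu'$ with $|\nu'-\nu|\le\alpha$. Hence (5) yields
$$F(X')-F(Y)\ge a_0\alpha|X'-Y|-Ce_n.$$
The function $\Theta(\mathbf x)=|\mathbf x|+F(\mathbf x)/(a_0\alpha)$ therefore satisfies
$$\Theta(X')\ge\Theta(Y)-Ce_n.\tag{8}$$
The loss in (8) is of order $e_n$, however large $\epsilon/e_n$ is.

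Let $\tilde\chi=e^{-\Theta/R}\mathbf 1_U$. If $X'\in U$ and $Y\notin U$, then $|X'|\ge1-C\epsilon$, and Proposition 2.1 gives $\Theta(X')\ge1/2$. Together with (8), this shows that always
$$\tilde\chi(X')\le e^{Cw}\tilde\chi(Y)+e^{-1/(2R)}.$$
On $U$, the density of $X'$ is at least $q-Cw$, and that of $Y$ is $q+F$. Averaging over the coupling gives $\int\tilde\chi\,F_1\ge-e^{-1/(2R)}$, where $F_1=F+C_1w$.

Now $\tilde\chi$ equals $\chi e^{-F_1/(a_0\alpha R)}$ times a constant that is at least $1$. Since $ye^{-by}\le y$ for all real $y$ and all $b\ge0$, we obtain (7).

If $\epsilon<2e_n$, take $X'=X$ and $\Theta(\mathbf x)=|\mathbf x|$. Then (8) is immediate, and the same averaging gives (7).

Off the event of Lemma 2.1 we still have $F\ge-C$ on $U$. So (6) and (7) imply $\int\chi\,\mathbb EF_-\le Cw\int\chi$. A fixed fraction of $\int\chi$ comes from $\mathcal B(0,R)$. Thus some deterministic $\mathbf x_0\in\mathcal B(0,R)$ has $\mathbb EF(\mathbf x_0)_-\le C_2w$. With $t=q(\mathbf x_0)-10C_2w$,
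$$\mathbb P\big(\hat h_q(\mathbf x_0)>t\big)\ge0.9.\tag{9}$$

*Step 3: localization.* Let $l$ be the tangent affine function at $\mathbf x_0$. Put
$$l_0=l-(10C_2+10)w,\qquad q_2=\max(l_0,q).$$
Let $q_1$ equal $q_2$ on the slab $\{|l-t|\le C_3w\}$ and $l_0$ elsewhere, where $C_3$ is large. Then $l_0\le q_1\le q_2\le l$.

The convex function $l-q$ vanishes to first order at $\mathbf x_0$ and has Hessian at least $c/R$ on $\mathcal B(0,2R)$. Since $w/R\to0$ and $wR=e_n$, it follows that $q_2=l_0$ outside $\mathcal B(\mathbf x_0,C\sqrt{e_n})$.

By (9) and Markov's inequality, with probability at least $0.7$ we have simultaneously
$$\hat h_q(\mathbf x_0)>t,\qquad \hat h_l\le l+10w\ \text{ on }U,\qquad \hat h_{l_0}\ge l_0-10w\ \text{ on }U.$$
Work on this event and ignore the remote points. For $j=1,2$, let $\mathcal E_j$ and $A_j$ be the functional and its smallest minimizer for $q_j$ at level $t$.

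Each point $\mathbf x$ that is sampled under $q_2$ but not under $q_1$ lies near $\mathbf x_0$ and outside the slab. By (3), there are two possibilities.

- If $l(\mathbf x)<t-C_3w$, then $\hat h_l(\mathbf x)<t$. So $\mathbf x+\epsilon K$ is contained in neither $A_1$ nor $A_2$.
- If $l(\mathbf x)>t+C_3w$, then $\hat h_{l_0}>t$ on $\mathbf x+\epsilon K$, because $\epsilon\le Cw$. So this set is contained in both.

Consequently $\mathcal E_2(A_1)-\mathcal E_2(A_2)=\mathcal E_1(A_1)-\mathcal E_1(A_2)\le0$, and $A_2\subseteq A_1$. Since $q\le q_2$, we have $\mathbf x_0\in A_2$. We conclude that $\mathbb P(\hat h_{q_1}(\mathbf x_0)>t)\ge0.7$.

*Step 4: testing.* Since $l_0(\mathbf x_0)=t-10w$, we have $\mathbb P(\hat h_{l_0}(\mathbf x_0)>t)\le0.1$. The $n$-sample laws of $q_1$ and $l_0$ are therefore at total variation distance at least $0.6$.

However, $q_1-l_0$ is at most $Cw$, and it is supported on a set of volume at most $Cwe_n^{(m-1)/2}$. Pinsker's inequality and (2) give
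$$1\le Cnw^3e_n^{(m-1)/2}=Cc_*^3,$$
which is false for small $c_*$. □

**Remark 3.1** In the plane, Proposition 2.1 gives the upper bound $Cn^{-1/4}(\log n)^{3/8}$. The exponent is therefore exactly $1/4$ for every polygon.

## 4. Optimality of Euclidean balls

**Theorem 4.1** *Let $K=\mathcal B(0,1)$. For $m\le4$, take $\epsilon=C_*(\log n/n)^{2/(m+5)}$ with $C_*$ a large constant. For $m\ge5$, take $\epsilon=n^{-1/m}(\log n)^{2m+5}$. Then $\mathcal R_n(K,\epsilon)\le C\epsilon$.*

By Proposition 2.2, this rate is minimax for $m\le4$, including the logarithm. In every dimension it is optimal among shapes up to logarithms.

We first show that a small excess or deficit of points moves a flat boundary by a fixed fraction of the radius. We then repeat this step along a growing sphere.

### 4.1 A problem in a slab

Here the radius is $1$, $d=m-1$, and points are $(x,z)\in\mathbb R^d\times\mathbb R$. Write $D_r(x)$ for a closed ball in $\mathbb R^d$, and $D_r=D_r(0)$. Put $H=1/10$. Let $k(p)=1-\sqrt{1-|p|^2}$ for $|p|\le1$, and $k(p)=+\infty$ otherwise.

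Fix $\sigma=\pm1$ and $\gamma,\tau>0$. Let $\omega$ be a Poisson process on $\mathbb R^m$ of intensity $(1+\sigma\gamma)\tau$. For a length $L$, put $\Sigma=D_{5L}\times[0,H]$ and $V=D_{5L+\sigma}$. For $S\subseteq\omega\cap\Sigma$, define
$$u_S(y)=\max\Big(0,\max_{(x,z)\in S}\big[z-k(x-y)\big]\Big),\qquad G(S)=\tau\int_Vu_S-\#S.$$
Above height $1$, the unit balls centered at the points of $S$ fill exactly the region under the graph of $1+u_S$.

**Proposition 4.1** *There are $c_1,\delta,C_0>0$, depending only on $m$, with the following property. Let $L=c_1\gamma^{-1/2}$, $\gamma\le1/C_0$, $s\ge1$, and*
$$\tau\ge C_0\,s\,\big[\gamma^{(m-5)/2}+(\log(1/\gamma))^{2m(m+2)}\big].\tag{10}$$
*With probability at least $1-C(\tau/\gamma)^me^{-s}$, every minimizer $S$ of $G$ satisfies $u_S>\delta$ on $D_1$ if $\sigma=1$, and $u_S<H-\delta$ on $D_1$ if $\sigma=-1$.*

**Proof.** Fix a smooth radial probability density $\rho$ on $\mathbb R^d$ that is positive exactly where $|x|<1$. Put $\rho_r=r^{-d}\rho(\cdot/r)$. Let $\psi_0$ be the smooth radial solution of $\Delta\psi_0=\rho_2-\rho_1$ that vanishes outside $D_2$. Radial integration shows that $\psi_0>0$ where $|x|<2$. Put $c_0=\int\psi_0$.

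We choose, in order, a small $\eta$, a large $\ell_0$, a small $\delta$ and a large $C_0$. We define $c_1$ by $c_0\gamma L^2=12\eta$. Except in Step 2, unlabelled constants depend only on $m$.

Let $S$ be a minimizer, $u=u_S$, and $\phi(x)=\min_y[u(y)+k(x-y)]$. Both functions take values in $[0,H]$. They are $1$-Lipschitz, because $|\nabla k|<1$ where $k\le H$. A point with $z\le\phi(x)$ can be added without changing $u$, so $S$ consists exactly of the points of $\omega\cap\Sigma$ with $z\le\phi(x)$. Moreover,
$$\phi(y)\le u(y)=\max_x[\phi(x)-k(x-y)]\le\max_{D_1(y)}\phi.\tag{11}$$

*Step 1: $u-\phi$ is small on average.* Put $\theta=(s/\tau)^{1/(m+2)}$. A grid cube of side $\theta$ contains $1+O(\theta)$ times its expected number of points, except with probability $2e^{-s}$. Assume this for all grid cubes meeting $\Sigma$. Then, for every $1$-Lipschitz $g$ with values in $[0,H]$ and every ball $D\subseteq D_{5L}$ of radius $r\ge1$,
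$$\Big|\#\{(x,z)\in\omega:x\in D,\ 0\le z\le g(x)\}-\tau\int_Dg\Big|\le C\tau(\theta+\gamma)r^d.\tag{12}$$

Let $D_r(x)\subseteq D_{4L}$ with $r\ge1$. Deleting the points of $S$ above $D_{r+1}(x)$ makes $u$ vanish on $D_r(x)$. Minimality and (12) give
$$\int_{D_r(x)}(u-\phi)\le Cr^d(\theta+\gamma+1/r).$$
Put $W(y)=\max_{D_1(y)}(u-\phi)$. The Lipschitz bound gives $W(y)^m\le C\int_{D_2(y)}(u-\phi)$. By Jensen's inequality, for $x_0\in D_{3L}$ and $\ell_0\le\ell\le0.45L$,
$$\int_{D_{2\ell+2}(x_0)}\sqrt W\le C\ell^d(\theta+1/\ell)^{1/(2m)}.\tag{13}$$

*Step 2: bounded distances.* Call $y$ *low* if $u(y)\le\delta$, and *high* if $u(y)\ge H-\delta$. Put $\ell_1=200\ell_0$. We claim that, for a suitable $\delta<\eta$ and all $y\in D_{3L}$,
$$y\text{ low}\ \Rightarrow\ u\le\eta\text{ on }D_{\ell_1}(y),\qquad y\text{ high}\ \Rightarrow\ u\ge H-\eta\text{ on }D_{\ell_1}(y).\tag{14}$$

We use Hopf's barrier. For smooth $g$ with small gradient and Hessian, let $g^*(y)=\max_x[g(x)-k(x-y)]$. The bracket is strictly concave in $x$. It is maximal at $x$ when $y=\pi(x)$, where $\pi(x)=x-\nabla g/\sqrt{1+|\nabla g|^2}$ is a diffeomorphism. By (11),
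$$(g^*-u)(\pi(x))\le(g-\phi)(x).\tag{15}$$

Given $x_1$, let $b(x)=e^{-N|x-x_1|^2}-e^{-N(\ell_1+2)^2}$. Choose $N$ so large that $\Delta b>0$ on the annulus $\eta/2\le|x-x_1|\le\ell_1+2$. For $g=\beta b$ or $g=H-\beta b$, the Jacobian of $\pi$ is $J=1-\Delta g+O(\beta^2)$. Fix $\beta\le\eta/2$ so small that, on the annulus, $1-J\ge c$ in the first case and $J-1\ge c$ in the second. Define $2\delta=\beta\min_{D_{\ell_1+1}(x_1)}b$.

Suppose $u>\eta$ somewhere in $D_{\ell_1}(y)$. By (11), $\phi(x_1)>\eta$ for some $x_1\in D_{\ell_1+1}(y)$. For $g=\beta b$, the set $\{g>\phi\}$ lies in the annulus. Add to $S$ the points with $\phi<z\le g$. By (15), this raises $\int u$ by at most $\int(g^*-u)_+\le\int(g-\phi)_+J$. Minimality and (12) give
$$\int(g-\phi)_+(1-J)\le C(\theta+\gamma).$$
Since $g-\phi$ is Lipschitz, for large $C_0$ this forces $\phi>g-\delta$ everywhere. Hence $u(y)>\delta$.

Suppose instead that $u(x_1)<H-\eta$ for some $x_1\in D_{\ell_1}(y)$. For $g=H-\beta b$, the set $\{\phi>g\}$ lies in the annulus. Deleting the points above $g$ lowers $\int_Vu$ by at least $\int_V(u-g^*)_+\ge\int(\phi-g)_+J$. As before, $\phi<g+\delta$ everywhere, and (11) gives $u(y)<H-\delta$. This proves (14).

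*Step 3: a mean value inequality.* Fix $x_0$ and $\ell$ as in (13). Put
$$D=D_{2\ell+2}(x_0),\quad\langle u\rangle_\ell=(u*\rho_\ell)(x_0),\quad a=a_\ell=(s/\tau)^{1/4}\ell^{(5-m)/4},\quad\kappa=a/\ell^2.$$
By (10), $a\le C_0^{-1/4}$, which is small compared with $\delta$. We show that, except with probability $Ce^{-s}$,
$$\pm\big(\langle u\rangle_{2\ell}-\langle u\rangle_\ell+\sigma c_0\gamma\ell^2\big)\le C\big[(\theta+1/\ell)^{1/(2m)}+a_\ell\big].\tag{16}$$
The sign $+$ is asserted when $D$ has no high point, and the sign $-$ when $D$ has no low point.

Let $\psi(x)=\pm a\psi_0((x-x_0)/\ell)$. Let $\Phi$ be the time-one flow, on $|z|\le4$, of the divergence-free field
$$\xi(x,z)=\big(-z\nabla\psi(x),\ \psi(x)+\tfrac12z^2\Delta\psi(x)\big).$$
It preserves volume and moves points by $O(a)$. It is the identity outside the column above $D_{2\ell}(x_0)$, and it leaves that column invariant. Since $\nabla\xi=O(a/\ell)$ and $\nabla^2\xi=O(\kappa)$,
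$$\nabla\Phi=I+\nabla\xi+O(\kappa a).\tag{17}$$

Given the points outside the column, $\omega\cap\Sigma$ and $\Phi(\omega)\cap\Sigma$ have the same law. Adding a point changes $\min G$ by at most $1$. Apply the bounded differences inequality conditionally on the number of points of the slab in the column, and a Poisson tail bound to that number. Except with probability $Ce^{-s}$, the optimal values for the two configurations then differ by at most $C\sqrt{s\tau\ell^d}$.

The flow crosses $\{z=0\}$ in one direction only. The number of points that cross is Poisson with mean $(1+\sigma\gamma)\tau\int|\psi|$, and we may assume it is within $C\sqrt{s\tau\ell^d}$ of its mean. None of these events depends on $S$.

For the sign $+$, let $S'$ consist of $\Phi(S)$ and the points that have crossed upward. It lies in $\Sigma$, because $D$ has no high point. For the sign $-$, let $S'=\Phi(S)\cap\{z\ge0\}$. This too lies in $\Sigma$, because the vertical velocity at $z=H$ is nonpositive for large $\ell_0$: indeed $\psi_0\ge c$ on $D_1$ and $\Delta\psi_0\ge0$ off $D_1$. In both cases, using $S'$ as a competitor for $\Phi(\omega)$ gives
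$$\int_D(u_{S'}-u)\ge(1+\sigma\gamma)\int\psi-C\sqrt{s\ell^d/\tau}.\tag{18}$$

We now bound the left side from above. On $D$, define
$$\bar u=u-(\tfrac12+u)\Delta\psi+C_4\kappa\big(\sqrt W+a+1/\ell\big),$$
and let $O'=\{(y',z'):y'\in D,\ 0\le z'\le1+u_{S'}(y')\}$. We claim that, for large $C_4$, the set $\Phi^{-1}(O')$ lies under the graph of $1+\bar u$.

Suppose not. Then some $\mathbf y=(y,1+\zeta)$ has $\zeta>\bar u(y)\ge u(y)-C\kappa$ and $\Phi(\mathbf y)=(y',z')\in O'$. We find a point $\mathbf p=(x,z)$ with
$$|\Phi(\mathbf y)-\Phi(\mathbf p)|\le1,\qquad -Ca\le z\le\phi(x).$$
If $u_{S'}(y')>0$, take the preimage of a point of $S'$ attaining $u_{S'}(y')$. If $u_{S'}(y')=0$, the sign must be $+$, since otherwise $z'\ge1+\delta-Ca>1$. In that case take $\mathbf p=\Phi^{-1}(y',0)$.

Write $\mathbf y-\mathbf p=(p,q)$. Then $q\ge0.89$ and $|p|\le1/2$. In the quadratic form of $\nabla\xi$ the two terms containing $\nabla\psi$ cancel, because they describe a rotation. At height $z''$ on the segment from $\mathbf p$ to $\mathbf y$, the value of this form at $(p,q)$ is $q^2z''\Delta\psi(y)+O(\kappa|p|)$. Integrating along the segment and using (17),
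$$1\ge|p|^2+q^2+2q^2(1+\zeta-q/2)\Delta\psi(y)-C\kappa(|p|+a).\tag{19}$$
In particular $q\le1-k(p)+C\kappa$. Since $q=1+\zeta-z$,
$$u(y)-C\kappa\le\zeta\le z-k(p)+C\kappa\le u(y)+C\kappa.$$
Thus $\zeta=u(y)+O(\kappa)$, $z=u(y)+k(p)+O(\kappa)$ and $q=1-k(p)+O(\kappa)$. Substitute these into the coefficient of $\Delta\psi$ in (19), take square roots, and use $z-k(p)\le u(y)$. This gives
$$\zeta\le u(y)-(\tfrac12+u(y))\Delta\psi(y)+C\kappa(|p|+a).\tag{20}$$

To bound $|p|$, let $x'=(x+y)/2$. We have $\phi(x)\le u(x')+k(p/2)$, $\phi(x')\le u(y)+k(p/2)$ and $u(x)\ge z$. Hence
$$2W(y)\ge u(x)-u(y)-2k(p/2)\ge k(p)-2k(p/2)-C\kappa\ge|p|^2/4-C\kappa.$$
So $|p|\le C(\sqrt{W(y)}+1/\ell)$. None of these constants depends on $C_4$, so (20) contradicts $\zeta>\bar u(y)$ for large $C_4$. The claim follows.

The map $\Phi$ preserves volume and carries signed volume $\int\psi$ across $\{z=0\}$. The claim therefore gives $\int_Du_{S'}\le\int_D\bar u+\int\psi$. Combining this with (13), (18) and $\int\Delta\psi=0$,
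$$\int u\Delta\psi+\sigma\gamma\int\psi\le C\kappa\ell^d\big[(\theta+1/\ell)^{1/(2m)}+a\big]+C\sqrt{s\ell^d/\tau}.$$
Dividing by $a\ell^{d-2}$ proves (16).

*Step 4: conclusion.* Assume (16) for all $x_0\in\mathbb Z^d\cap D_{3L}$ and all $\ell=r2^{-j}\ge\ell_0$, where $r\le0.9L$ and $j\ge1$ are integers. Together with Step 1, this requires at most $C(\tau/\gamma)^m$ events.

Along any dyadic sequence of scales, the right sides of (16) sum to at most
$$C\Big[\ell_0^{-1/(2m)}+\theta^{1/(2m)}\log L+(s/\tau)^{1/4}\big(L^{(5-m)/4}+\log L\big)\Big].$$
By (10), this is at most $\eta$ when $\ell_0$ and then $C_0$ are large.

Let $y\in D_{2L+1}$ be low, with no high point at distance less than $R$, where $100\ell_0\le R\le L$. Take a nearest lattice point $x_0$, and let $r=\lfloor0.9R\rfloor$. Sum (16) over $\ell=r/2,r/4,\dots$, ending in $[\ell_0,2\ell_0)$, where (14) applies. We obtain
$$\langle u\rangle_r\le2\eta-\sigma c_0\gamma\sum\ell^2,\qquad R^2/4\le\sum\ell^2\le R^2/3.\tag{21}$$
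In particular $\langle u\rangle_r\le6\eta$, and so
$$\int_{D_{0.8R}(y)}u\le C\eta R^d.\tag{22}$$
The same statements hold with low and high interchanged, $u$ replaced by $H-u$, and $\sigma$ by $-\sigma$.

Suppose $\sigma=1$ and $y_0\in D_1$ is low. Some high point lies at distance less than $L$, since otherwise (21) gives $\langle u\rangle_r\le-\eta$. Inductively, let $y_{j+1}$ be a nearest point to $y_j$ of the opposite type, and put $R_j=|y_{j+1}-y_j|$. While the sequence stays in $D_{2L+1}$, (14) gives $R_j>200\ell_0$.

If $R_{j+1}\ge R_j/2$, apply (22) at $y_j$ with $R=R_j$, and at $y_{j+1}$ with $R=R_j/2$. The two domains of integration share a ball of radius $R_j/10$. Integrating $u+(H-u)$ over it gives $H\le C\eta$, which is false for small $\eta$.

Hence $R_{j+1}<R_j/2$ at every step. The sequence stays in $D_{2L+1}$ and $R_j\to0$, a contradiction. The case $\sigma=-1$, with $y_0$ high, is symmetric. □

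### 4.2 Proof of Theorem 4.1

Put $\gamma=C_5\epsilon$ with $C_5$ large, and work on the event of Lemma 2.1. For $\mathbf c$ in an $\epsilon$-net of $\mathcal B(0,1+1/M)$, let $B=\mathcal B(\mathbf c,1/M+5\epsilon)$. We claim that, outside an event of probability $O(n^{-3})$,
$$t_1:=\frac{\min_Bh}{1+2\gamma}\ <\ \hat h\ \le\ t_{-1}:=\frac{\max_Bh}{1-2\gamma}\qquad\text{on }\mathcal B(\mathbf c,1/M+\epsilon).\tag{23}$$

This suffices. The net has $O(n)$ points. Given $\mathbf x\in U$, choose net points within $\epsilon$ of the centers of the two balls in (H2). Then (23) and (H1) give $|\hat h(\mathbf x)-h(\mathbf x)|\le C\epsilon$. The exceptional events contribute $O(1/n)$ to the risk, because $\hat h\le Cn$.

To prove (23), fix $\sigma=\pm1$, move $\mathbf c$ to the origin, and dilate by $1/\epsilon$. Put $R=1/(M\epsilon)$ and $\tau=nt_\sigma\epsilon^m$. Let $A$ be the dilated set $\{\hat h>t_\sigma\}$, and $T$ the set of sample points whose unit balls lie in $A$. Call a set *settled* if it is contained in $A$ when $\sigma=1$, or disjoint from $A$ when $\sigma=-1$. By Proposition 2.1, $\mathcal B(0,R/2)$ is settled for large $C_5$. We must settle $\mathcal B(0,R+1)$.

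We have $\gamma\gg\sqrt{\log n/n}$. Poissonizing the sample size, and then thinning or adding points, gives a Poisson process $\omega$ of intensity $(1+\sigma\gamma)\tau$ with the following property. Except with probability $n^{-3}$, within $\mathcal B(0,R+5)$ it is contained in the sample if $\sigma=1$, and contains the sample if $\sigma=-1$.

Suppose $\mathcal B(0,r)$ is settled, where $R/2\le r\le R+1$. For a unit vector $\nu$, let $x$ be the projection of $\mathbf x$ on $\nu^\perp$, and put
$$z=\begin{cases}1+\nu\cdot\mathbf x-(r-\delta/4),&\sigma=1,\\ 1+H-\nu\cdot\mathbf x+(r-\delta/4),&\sigma=-1.\end{cases}$$
In these coordinates $\Sigma\subseteq\mathcal B(0,R+5)$. For large $C_5$ we also have $36L^2\le r\delta/4$. Assume that the conclusion of Proposition 4.1 holds in these coordinates.

*Case $\sigma=1$.* Here $A\supseteq D_{6L}\times[-1,1]$. Let $S$ be a minimizer of $G$ of least cardinality. Comparing $A$ with its union with the balls centered in $S$ gives
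$$\#(S\setminus T)\le\tau\int_V(u_S-u_{S\cap T}).$$
Thus $G(S\cap T)\le G(S)$, so $S\subseteq T$. Hence $A\supseteq D_1\times[-1,1+\delta]$.

*Case $\sigma=-1$.* Here $A$ misses $D_{6L}\times[1+H,3]$. So the only balls centered in $T$ that meet $V\times(1,2]$ are centered in $T_0=T\cap\Sigma$. Let $S$ be a minimizer of $G$ of greatest cardinality. Comparing $A$ with the union of balls that remains after deleting the centers in $T_0\setminus S$ gives
$$\#(T_0\setminus S)\ge\tau\int_V(u_{T_0}-u_{T_0\cap S})\ge\tau\int_V(u_{T_0\cup S}-u_S).$$
Thus $G(T_0\cup S)\le G(S)$, so $T_0\subseteq S$. Hence $A$ misses $D_1\times[1+H-\delta,2]$.

In both cases the cylinder $\{|x|\le1,\ r-\frac12\le\nu\cdot\mathbf x\le r+\delta/2\}$ is settled. As $\nu$ runs through a $1/(2R)$-net of the unit sphere, these cylinders cover the shell $r\le|\mathbf x|\le r+\delta/2$. So $\mathcal B(0,r+\delta/2)$ is settled.

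Passing from $R/2$ to $R+1$ uses Proposition 4.1 in $O(R^m)$ deterministic coordinate systems. Take $s=C\log n$, so that the total failure probability is $O(n^{-3})$. Condition (10) then follows from
$$n\epsilon^m\ge C\log n\,\big[\epsilon^{(m-5)/2}+(\log n)^{2m(m+2)}\big],$$
which the stated radii satisfy. This proves (23). □

## 5. Conclusion

The KDE contained in $\mathcal P_n$ explains the consistency of sample-based RO, but it does not determine the accuracy. In dimensions two to four, RO with Euclidean balls is minimax optimal and polynomially better than that KDE. RO with a cube, or any other polytope, is polynomially worse than with balls at every deterministic radius.

The exponents are determined here for balls in every dimension, and for sets with a vertex in the plane. For such sets in dimensions $m\ge3$ we have not proved a matching upper bound. We also leave open the exact logarithms for $m\ge5$, and whether every smooth, positively curved body performs as well as the ball.

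## References

[1] D. Bertsimas and O. Nohadani, *Robust maximum likelihood estimation*, INFORMS Journal on Computing **31** (2019).

[2] D. Bertsimas, S. Shtern, and B. Sturt, *Two-stage sample robust optimization*, Operations Research **70** (2022).

[3] L. Bungert, N. García Trillos, and R. Murray, *The geometry of adversarial training in binary classification*, Information and Inference **12** (2023).

[4] X. Cheng, F. Otto, and M. Palmieri, *Asymptotics of a planar isoperimetric problem with a white-noise volume term*, arXiv:2609.08726, 2026.

[5] B. Dembin, D. Elboim, D. Hadas, and R. Peled, *Minimal surfaces in random environment*, arXiv:2401.06768, 2024.

[6] B. Dembin, D. Elboim, and R. Peled, *Minimal surfaces in strongly correlated random environments*, arXiv:2504.10379, 2025.

[7] S. Fujishige, *Lexicographically optimal base of a polymatroid with respect to a weight vector*, Mathematics of Operations Research **5** (1980).

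[8] N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in ∞-transportation distance*, Canadian Journal of Mathematics **67** (2015).

[9] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, *Isotonic regression in general dimensions*, Annals of Statistics **47** (2019).

[10] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica **9** (1989).

[11] R. Morris, R. Murray, and K. Stinson, *On the tradeoff between robustness and geometric accuracy in adversarial training*, arXiv:2610.22955, 2026.

[12] W. Polonik, *Measuring mass concentrations and estimating density contour clusters: an excess mass approach*, Annals of Statistics **23** (1995).

[13] P. W. Shor and J. E. Yukich, *Minimax grid matching and empirical measures*, Annals of Probability **19** (1991).

[14] A. B. Tsybakov, *On nonparametric estimation of density level sets*, Annals of Statistics **25** (1997).

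[15] G. Walther, *Granulometric smoothing*, Annals of Statistics **25** (1997).

[16] H. Xu, C. Caramanis, and S. Mannor, *A distributional interpretation of robust optimization*, Mathematics of Operations Research **37** (2012).
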